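# High-Accuracy Price Optimization under the Nested Logit Model of Arbitrary Depth with Product-Differentiated Price Sensitivities

Claude

*Autonomous unpublished manuscript*

We consider a firm that sets unconstrained prices for substitutable products whose demand follows a Nested Logit tree. The tree may have any depth, the nest coefficients may be any numbers in $(0,1]$, and each product has its own price sensitivity. Gallego and Wang reduced the two-level problem to a uni-modal problem in one variable, under a condition that limits the spread of the sensitivities within a nest. Without that condition, optimal markups can jump and stationary prices need not be optimal. We show that the reduction remains exact and uni-modal when the markup of each nest is chosen globally, and that it can be carried out to high accuracy. For rational data, a deterministic algorithm earns a fraction $1-\epsilon$ of the optimal profit in time $\kappa^{O(1)}L^{O(\log n)}$. Here $n$ is the size of the tree, $L$ is the input length plus $\log_2(1/\epsilon)$, and $\kappa$ is the largest ratio of price sensitivities, in utility units, within a top-level nest. When $\kappa$ is polynomially bounded, the time is quasi-polynomial in the input length and in $\log(1/\epsilon)$, whatever the depth.

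*Key words*: multi-product pricing; Nested Logit model; product-differentiated price sensitivity; global optimization; quasi-polynomial algorithm

## 1. Introduction

A firm with a broad product line must price items that take demand from one another. Customers often sort such items in stages, for instance by category, then by brand, then by size. The Nested Logit (NL) model of Williams (1977) and McFadden (1978) describes this behavior by a tree. The main contribution of this paper is an algorithm that comes very close to the optimal profit on trees of any depth, with no assumption that makes the first order conditions sufficient.

Profit is not concave in prices even under the Multinomial Logit model (Hanson and Martin 1996). Li and Huh (2011) recover concavity in market shares for the two-level NL model when the products of a nest share one price sensitivity. Gallego and Wang (2012, 2014) let the sensitivities differ. They show that an *adjusted markup* is constant within each nest and that an *adjusted nest-level markup* is constant across nests. Their main theorem (Theorem 2 of the 2012 version) reduces the problem to a uni-modal function of one variable, provided that every nest $i$ satisfies their Condition 1:

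$$\gamma_i\ge1\qquad\text{or}\qquad \frac{\max_s\beta_{is}}{\min_s\beta_{is}}\le\frac1{1-\gamma_i}.$$

Here $\gamma_i$ is the nest coefficient and the $\beta_{is}$ are the price sensitivities.

Later work has relaxed either the depth or the condition. For deeper trees, Huh and Li (2015) give conditions under which the optimal prices are unique and are determined by a fixed point in one variable. Li et al. (2015) give an iteration that converges to a stationary point. For two levels and arbitrary sensitivities, Rayfield et al. (2015) obtain relative error $\epsilon$ from a linear program whose size grows like $1/\epsilon$. Pham and Mai (2026a) use piecewise-linear approximation for the generalized nested model. Pham and Mai (2026b) give a two-level branch-and-bound method with a conditional bound of order $\epsilon^{-(N+1)}$ for $N$ nests. The last three papers also handle constraints, which we do not. To our knowledge, no published method gives a global guarantee on general trees at a cost polylogarithmic in $1/\epsilon$.

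We give such a guarantee for unconstrained prices and nest coefficients in $(0,1]$. This is the usual range for random utility maximization, and Condition 1 can fail only there. Theorem 1 extends the one-variable reduction to all these models. It is elementary, and it adapts the linearization of Dinkelbach (1967) and the node-by-node decomposition that Li et al. (2015) use for assortments. The main result is Theorem 2, which solves the problem in time $\kappa^{O(1)}L^{O(\log n)}$. For two levels, $\kappa$ is the largest of the ratios in Condition 1. It now enters the running time and is no longer restricted by a hypothesis.

The difficulty is that the value function of a nest has kinks and near-singularities, and each level of the tree can create new ones. Losing even a constant factor at every level would be exponential in the depth. We prove that the value functions have short piecewise polynomial approximations all the same (Theorem 3). The proof eliminates markups in a balanced order, so that losses multiply only $O(\log n)$ times. Its key step shows that the critical values of each eliminated equation move in one direction, and therefore pass zero only once. Covering a function by analytic pieces that shrink toward its singularities follows Yomdin (2008). Del Pia and Khajavirad (2026) use piecewise quadratic value functions on trees for box-constrained quadratic programs.

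Section 2 presents the model, the reduction and the main theorem. Section 3 develops the approximation result behind it, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2. Nested Logit Model

The products are the leaves of a tree with root $0$ and $n\ge2$ other nodes. Internal nodes other than the root are *nests*, and a nest whose parent is the root is *top-level*. Write $\bar j$ for the parent of node $j$ and $C(j)$ for its children. Product $k$ has quality $\alpha_k$, cost $c_k$, price sensitivity $\beta_k>0$ and price $p_k\in\mathbb R$. Nest $j$ has coefficient $\gamma_j\in(0,1]$. A nest with coefficient one can be merged into its parent, so we assume $\gamma_j<1$.

A product has attraction $V_k=e^{\alpha_k-\beta_kp_k}$ and markup $R_k=p_k-c_k$. For an internal node, let

$$S_j=\sum_{k\in C(j)}V_k,\qquad R_j=\frac1{S_j}\sum_{k\in C(j)}V_kR_k,\qquad V_j=S_j^{\gamma_j}\quad(j\ne0).\tag{1}$$

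A customer at nest $j$ moves to child $k$ with probability $V_k/S_j$. We write $q_{k|j}$ for the probability of reaching a descendant $k$ from $j$. At the root, the non-purchase option has attraction one. The firm maximizes

$$\Pi(\mathbf p)=\frac{S_0R_0}{1+S_0},\tag{2}$$

and $\Pi^*$ denotes the supremum. With one layer of nests, this is the model of Gallego and Wang.

Let $\mu_0=1$, and for nests let $\mu_j=\gamma_j\mu_{\bar j}$ and $\nu_j=\mu_{\bar j}-\mu_j$. The number $b_k=\mu_{\bar k}\beta_k$ is the price coefficient in the random utility of product $k$. Let $\kappa\ge1$ be the largest ratio $b_k/b_l$ between two products in the same top-level nest, with $\kappa=1$ if there are no nests.

### 2.1. Optimization over a Single Nest

Suppose that every sale below node $j$ is charged an opportunity cost $u$. Define

$$F_j(u)=\sup_{\mathbf p}V_j(R_j-u),\qquad G_j(\theta)=\sum_{k\in C(j)}F_k(\theta),$$

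and let $\phi_j=\log F_j$ and $\psi_j=\log G_j$. Whenever we work inside one top-level nest, we choose the unit of money so that its products satisfy $1\le b_k\le\kappa$.

**Lemma 1** *(a) For a product, $F_k(u)=\beta_k^{-1}e^{\alpha_k-\beta_kc_k-1-\beta_ku}$, attained only at $p_k=c_k+1/\beta_k+u$.*

*(b) For a nest, let $\chi_j=-\gamma_j\log\gamma_j-(1-\gamma_j)\log(1-\gamma_j)$. Then*

$$\phi_j(u)=\max_{t>0}\big\{\gamma_j\psi_j(u+t)+(1-\gamma_j)\log t\big\}+\chi_j.\tag{3}$$

*Prices attain $F_j(u)$ if and only if, for some maximizer $t$, they attain $F_k(u+t)$ for every $k\in C(j)$. In that case $t=(1-\gamma_j)(R_j-u)$.*

*(c) For a nest, $\phi_j$ and $\psi_j$ are convex, with slopes in $[-\kappa/\mu_{\bar j},-1/\mu_{\bar j}]$ and $[-\kappa/\mu_j,-1/\mu_j]$ respectively. Every maximizer in (3) lies in $[\nu_j/\kappa,\nu_j]$. The largest maximizer $t_j(u)$ is nondecreasing, and $\phi_j'(u)=-(1-\gamma_j)/t_j(u)$ wherever the derivative exists.*

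The function $t_j$ need not be continuous.

**Example 1** *Take one nest with $\gamma=1/2$, zero costs, $\boldsymbol\beta=(1,100)$ and $\boldsymbol\alpha=(1,1+2\log100)$. In the original unit of money, (3) amounts to maximizing $t(e^{-(u+t)}+100e^{-100(u+t)})$. At $u=0$ every maximizer is below $0.1$, and at $u=0.01$ every maximizer is above $0.1$. For $u$ in between, $t=0.1$ gives less than $0.1$, while $t=1$ gives more than $0.36$. The maximizer therefore jumps at some $u^*$, where $\phi_j$ has a kink.*

### 2.2. Optimization of Multiple Nests

Given a number $\theta_0$, go down the tree and set

$$\theta_j=\theta_{\bar j}+t\ \ \text{for nests},\qquad p_k=c_k+\frac1{\beta_k}+\theta_{\bar k}\ \ \text{for products},\tag{4}$$

where $t$ is any maximizer in (3) at $u=\theta_{\bar j}$. Let $\mathcal P(\theta_0)$ be the set of price vectors obtained in this way. By Lemma 1(b), they satisfy

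$$\theta_j=\gamma_j\theta_{\bar j}+(1-\gamma_j)R_j.\tag{5}$$

**Theorem 1** *Consider a tree of any depth with positive price sensitivities and nest coefficients in $(0,1]$.*

*(a) $\Pi^*$ is the unique solution of $G_0(\theta)=\theta$, and the set of optimal price vectors is $\mathcal P(\Pi^*)$.*

*(b) At any optimum, products with parent $j$ share the adjusted markup $\theta_j$. With $w_j=R_j-\theta_j$, the adjusted nest-level markup $\theta_j+(1-1/\gamma_j)w_j$ of every nest $j$ equals $\theta_{\bar j}$.*

*(c) For any selection $\mathbf p(\theta)\in\mathcal P(\theta)$, the profit $\Pi(\mathbf p(\theta))$ is strictly increasing for $\theta\le\Pi^*$ and strictly decreasing for $\theta\ge\Pi^*$.*

Uniqueness of the optimal prices is lost without Condition 1. In Example 1, adding a suitable constant to both qualities makes $\Pi^*=u^*$, and there are then at least two optima.

Theorem 1 leaves the global maximizations (3), nested to the full depth of the tree. Our main result carries them out.

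**Theorem 2** *There is a deterministic algorithm with the following guarantee. Its input is a tree of any depth, rational data $\alpha_k$, $c_k$, $\beta_k>0$ and $\gamma_j\in(0,1]$, and $\epsilon\in(0,1)$. Let $L$ be the binary length of the instance plus $\lceil\log_2(1/\epsilon)\rceil$. The algorithm returns rational prices with $\Pi(\mathbf p)\ge(1-\epsilon)\Pi^*$ in*

$$\kappa^{O(1)}L^{O(\log n)}$$

*bit operations. The constants in the exponents are absolute.*

The nest coefficients enter the bound only through their binary length and through $\kappa$. In particular, the scales $\mu_j$ may be exponentially small.

## 3. Approximation of the Value Functions

The algorithm stores each $\phi_j$ as a piecewise polynomial, and its cost is governed by the number of pieces. From now on, $C_0$ is a sufficiently large absolute constant. Note that $n\le L$, and that $\kappa$, $1/\mu_j$, $1/\nu_j$ and $1/(1-\gamma_j)$ are all at most $2^{O(L)}$.

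**Theorem 3** *Let the data be as in Theorem 2, and let $B\ge C_0L^2$ be an integer. Let $j$ be a nest and $I$ an interval of length at most $2$, in the unit of Section 2.1. On $I$, the function $\phi_j$ is within $2^{-B}$ of a piecewise polynomial, possibly discontinuous, with degree at most $B^3$ and at most $\kappa^{11}B^{O(\log n)}$ pieces.*

### 3.1. Monotone Systems of Equations

A *run* is a finite sequence of points in $\mathbb R^N$ that increases strictly in every coordinate. To *cut* a run is to partition it into blocks of consecutive points. Let a run $\mathcal S$ have first point $a$ and last point $a+\Delta$. We call $\Delta_i$ the *width* of coordinate $i$ and set

$$P_M(\mathcal S)=\{x\in\mathbb C^N:|x_i-a_i|<M\Delta_i\ \text{for all }i\}.$$

A function is *regular* on $\mathcal S$ if it is holomorphic on $P_2(\mathcal S)$, is real at real points, and all its first partial derivatives have nonnegative real part. It is then regular on every block of $\mathcal S$, because the block has a smaller $P_2$. All assertions about runs with a single point are understood to be vacuous.

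**Lemma 2** *Let $M\ge2$ and $0<\eta\le1$. A run $\mathcal S$ can be cut into $O(NM/\eta)$ runs $\mathcal S'$ such that $P_M(\mathcal S')\subset P_2(\mathcal S)$ and every $f$ regular on $\mathcal S$ satisfies*

$$|\partial_if(x)-\partial_if(a)|\le\eta\,\partial_if(a)\qquad\text{for }x\in P_M(\mathcal S')\text{ and all }i,\tag{6}$$

*where $a$ is the first point of $\mathcal S'$.*

The next lemma solves systems without feedback.

**Lemma 3** *Suppose that on $\mathcal S$ each coordinate in an ordered list equals a regular function of earlier coordinates in the list and of unlisted coordinates. Then $\mathcal S$ can be cut into $O(N^2)$ runs on each of which successive substitution turns every function regular on $\mathcal S$ into a regular function of the unlisted coordinates. At points of the run, substitution does not decrease the partial derivative in any unlisted coordinate.*

The following lemma removes one feedback loop. The equation may have many solutions, and the run may jump between them.

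**Lemma 4** *Let $y$ be a coordinate and $z$ a set of other coordinates, one of which is $u$. Suppose that $y=f(y,z)$ on $\mathcal S$, with $f$ regular. Suppose also that $\partial_uf\ge\sigma$ at the points of $\mathcal S$, that consecutive values of $u$ differ by at least $\delta$, and that $\sigma\delta\ge2^{-T}\Delta_y$ for an integer $T\ge1$. Then $\mathcal S$ can be cut into $O(NT^7)$ runs, on each of which $y$ equals a regular function of $z$.*

### 3.2. The Markup Equations

Fix $j$, $I$ and $B$ as in Theorem 3, and put $H=\kappa B$. To each product $k$ below $j$ attach the line

$$\lambda_k(\theta)=\mu_{\bar k}(\alpha_k-\beta_kc_k)-b_k\theta.$$

Let $X$ consist of the left end of $I$ and the points where two nonparallel such lines meet. Let $r(\theta)$ be the distance from $\theta$ to $X$. Far from $X$, a whole nest behaves like a single product.

**Lemma 5** *Let $k$ be a nest at or below $j$, and suppose that $r=r(\theta^\circ)\ge H^5\mu_k$. Then $\psi_k$ extends holomorphically to $|\theta-\theta^\circ|<r/(2H^4)$. On this disc, $|\mu_k\psi_k'+b|\le H^{-3}$ for some constant $b\in[1,\kappa]$.*

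Let $u$ range over a grid of mesh $\delta=2^{-2B}$ in $I$. Put $\theta_{\bar j}=u$. For the nests $i$ at or below $j$, put

$$\theta_i=\theta_{\bar i}+t_i(\theta_{\bar i}),\qquad x_i=\theta_i-\mu_iu/2.$$

By Lemma 1(c), $\theta_i-u$ is nondecreasing and lies in $[0,1]$. The points $(u,(x_i))$ thus form a run with widths at most $3$, which we call the *markup run*.

**Proposition 1** *The markup run can be cut into at most $H^{11}$ runs. For each of them there is a connected set $A$ of nests with top nest $j$ such that, for every $i\in A$:*

*(a) $x_i=f_i$ on the run, where $f_i$ is regular;*

*(b) $f_i$ depends only on $u$, on $x_{\bar i}$ if $i\ne j$, and on the $x_l$ with $l\in A$ at or below $i$;*

*(c) $\partial_uf_i\ge2^{-B}$ at the points of the run.*

By (b), fixing $x_i$ shields the nests below $i$ from the rest of the tree. This permits elimination in a balanced order.

**Proposition 2** *Each run of Proposition 1 can be cut into $B^{O(\log n)}$ runs, on each of which $x_j$ equals a regular function of $u$ alone.*

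Theorem 3 follows by integrating $\phi_j'=-(1-\gamma_j)/t_j$.

## 4. Discussion and Conclusion

For unconstrained prices and nest coefficients in $(0,1]$, the one-variable reduction of Gallego and Wang needs neither Condition 1 nor a bound on the depth. When $\kappa$ is at most polynomial in the input length, it can be solved to exponentially small relative error in quasi-polynomial time. That task is therefore not NP-hard unless all of NP can be solved in quasi-polynomial time.

The bound is not polynomial, and we do not know whether the exponent $\log n$ is necessary. We also do not know whether the power of $\kappa$ can be replaced by a power of $\log\kappa$. Nest coefficients above one, which Gallego and Wang allow for two levels, are not covered, and we make no claim about concavity in the total market share. The constants have not been optimized, and the algorithm has not been implemented.

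## Appendix A: A Minimum-Modulus Estimate

The proof of Lemma 4 needs a circle on which a holomorphic function is not small. We use the classical device of projecting zeros onto a ray.

**Lemma 6** *Let $T\ge1$ be an integer, $D=T+6$ and $A\ge1$. Let $g$ be holomorphic with $|g|\le3$ near the disc $|y-y_0|\le8AD^2$, and let $|g(y_0)|\ge2^{-T-1}$. Then some circle $|y-y_0|=\rho$ with $A\le\rho\le4AD^2$ encloses at most $D$ zeros of $g$, and $|g|\ge|g(y_0)|/3$ on it.*

*Proof.* Let $P$ be the Taylor polynomial of $g$ of degree $D$ at $y_0$. For $|y-y_0|\le4AD^2$, Cauchy's estimates give $|g-P|\le3\cdot2^{-D}<|g(y_0)|/8$. Let $\zeta_i$ be the zeros of $P$, and put

$$\tilde P(x)=|g(y_0)|\prod_i\Big(1-\frac{x}{|\zeta_i-y_0|}\Big).$$

Then $|P(y)|\ge|\tilde P(|y-y_0|)|$. Let $m\ge|g(y_0)|$ be the maximum of $|\tilde P|$ on $[0,4AD^2]$. Markov's inequality says that a polynomial of degree at most $D$, bounded by $m$ on an interval of length $\ell$, has derivative at most $2D^2m/\ell$ there. So $|\tilde P'|\le m/(2A)$, and $|\tilde P(\rho)|\ge m/2$ for some $\rho\in[A,4AD^2]$. On that circle $|g|\ge(1/2-1/8)|g(y_0)|$. By Rouché's theorem, $g$ and $P$ have equally many zeros inside it. □

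## Appendix B: Proofs

**Proof of Lemma 1.** Part (a) follows by differentiation. We prove (b) and (c) by induction from the leaves, writing $\gamma=\gamma_j$.

Each $\phi_k$ with $k\in C(j)$ is convex with slopes in $[-\kappa/\mu_j,-1/\mu_j]$, so the same holds for $\psi_j=\log\sum_ke^{\phi_k}$. The objective in (3) therefore increases for $t<\nu_j/\kappa$ and decreases for $t>\nu_j$.

For $0<t<R_j-u$, the weighted arithmetic-geometric mean inequality gives

$$V_j(R_j-u)\ge e^{\chi_j}\,t^{1-\gamma}\big(S_j(R_j-u-t)\big)^{\gamma},\tag{7}$$

with equality exactly when $t=(1-\gamma)(R_j-u)$. Also $S_j(R_j-\theta)\le G_j(\theta)$, with equality exactly when the prices attain every $F_k(\theta)$. Such prices exist because different children have disjoint sets of products. The equality case of (7) bounds $\phi_j(u)$ above by the right side of (3). Applying (7) to a maximizer $t$ and to prices attaining $G_j(u+t)$ gives the reverse bound. The equality conditions give the rest of (b).

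By (3), $\phi_j$ is a maximum of convex functions with the stated slopes. Since $\psi_j$ is convex, the objective has increasing differences in $(u,t)$, so its largest maximizer is nondecreasing (Topkis 1998). Finally, let $\theta=u+t_j(u)$. The function $v\mapsto\gamma\psi_j(\theta)+(1-\gamma)\log(\theta-v)+\chi_j$ touches $\phi_j$ from below at $u$, which gives the derivative. □

**Proof of Theorem 1.** (a) The function $G_0$ is continuous, positive and decreasing, so it has a unique fixed point $\theta^*$. For all prices, $S_0(R_0-\theta^*)\le\theta^*$, which is equivalent to $\Pi(\mathbf p)\le\theta^*$. By Lemma 1, equality holds exactly on $\mathcal P(\theta^*)$.

(b) This restates (4) and (5).

(c) Let $\ell_u(x)=S_0(R_0-x)$, evaluated at $\mathbf p(u)$. This decreasing affine function has fixed point $\Pi(\mathbf p(u))$, and $\ell_u(u)=G_0(u)$. By (4) and (5), a price vector in $\mathcal P(u)$ determines $u$. So for $u<u'$ we have $\ell_u(u)>\ell_{u'}(u)$ and $\ell_{u'}(u')>\ell_u(u')$.

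If $u'\le\Pi^*$, then $x=\Pi(\mathbf p(u'))\ge u'$. Hence $\ell_u(x)<\ell_{u'}(x)=x$, and $\Pi(\mathbf p(u))<x$. If $u\ge\Pi^*$, then $x=\Pi(\mathbf p(u))\le u$. Hence $\ell_{u'}(x)<x$, and $\Pi(\mathbf p(u'))<x$. □

**Proof of Theorem 2.** We use Theorem 3, which is proved below, and two standard facts.

- First-order sentences over the reals in a fixed number of variables, with densely written rational polynomials, can be decided in polynomial time (Collins 1975, Renegar 1992). Real roots can also be isolated and refined in polynomial time.
- Interpolation at $D+1$ Chebyshev points has operator norm at most $D+1$ in the maximum norm (Trefethen 2013).

Take $B=C_0L^2$ and $D=B^3$, and let $K$ be the number of pieces in Theorem 3. Fix a rational trial value $\theta$ and a top-level nest, working in its own unit of money. Let $I_j=[\theta,\theta+2-\mu_j]$ and $J_j=[\nu_j/\kappa,\nu_j]$, so that $I_{\bar j}+J_j\subset I_j$. Let $\Gamma=2^{O(L)}$ be a Lipschitz constant for all $\phi_j$ and $\psi_j$, and for the objective in (3) on $J_j$.

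We compute rational piecewise polynomials $\hat\phi_j\approx\phi_j$ on $I_{\bar j}$, from the leaves up. For a product, $\phi_k$ is affine and we round its intercept. Suppose that the children of nest $j$ have been treated with error at most $e$, where $e\ge2^{-B}$.

*Step 1: summation.* Take the common refinement of the children's partitions. On each part, enclose the real roots of the nonzero polynomials $\hat\phi_k-\hat\phi_l$ and $\hat\phi_k-\hat\phi_l+2B$ in rational intervals of length at most $2^{-B}/\Gamma$. On those intervals, approximate $\psi_j$ by a constant. On each remaining interval, a largest $\hat\phi_k$ is fixed, and so is the set $E$ of children within $2B$ of it. There,

$$\psi_j=\hat\phi_k+\log\sum_{l\in E}e^{\hat\phi_l-\hat\phi_k}+O(e).$$

Replace the exponential on $[-2B,0]$ and the logarithm on $[1/2,n+1]$ by rounded Taylor polynomials of degree $O(nB)$. This gives a piecewise polynomial $\hat\psi_j$ with error $O(e)$.

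*Step 2: maximization.* Approximate $\log t$ on $J_j$ by Taylor polynomials on $O(L)$ dyadic intervals. Together with $\hat\psi_j$ and a rounded $\chi_j$, this gives a piecewise polynomial $W_j(u,t)$ within $O(e)$ of the expression in (3). For rational $u$, bisection with the decision procedure finds $\phi_j(u)$ within $O(e)$. It also finds a rational $t\in J_j$ that is optimal in (3) up to $O(e)$.

*Step 3: compression.* Start with $J=I_{\bar j}$. Using Step 2 at rational points close to the Chebyshev points of $J$, compute a rational polynomial $P$ within $O(De)$ of the degree-$D$ Chebyshev interpolant of $\phi_j$. Round its coefficients to $B^{O(1)}$ bits. With $\tau=C_1De$ for a large constant $C_1$, test whether every $u\in J$ satisfies

$$\forall t\in J_j:\ W_j(u,t)\le P(u)+\tau\qquad\text{and}\qquad\exists t\in J_j:\ W_j(u,t)\ge P(u)-\tau.$$

If so, use $P$ on $J$; its error is $O(De)$. Otherwise halve $J$ and repeat on both halves.

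The test succeeds whenever $\phi_j$ is within $2^{-B}$ of some polynomial of degree at most $D$ on $J$. A rejected interval therefore contains a breakpoint of the approximation in Theorem 3 and is longer than $2^{-B}/\Gamma$. There are $O(B)$ generations, each with at most $2K$ rejections. So $\hat\phi_j$ has $O(KB)$ pieces, *however many pieces the children had*. Its degree and coefficient lengths are $B^{O(1)}$. The work at each nest is thus polynomial in $K$ and $B$.

Errors grow by a factor $O(D)$ per level. They stay below $(O(D))^n2^{-B}\le2^{-B/2}$ when $C_0$ is large. Next go down the tree as in (4), with the near-maximizers from Step 2. By (7) and induction, the loss in $\log(V_j(R_j-u))$ grows by $O(2^{-B/2})$ per level. Do this for every top-level nest, treat children of the root that are products by Lemma 1(a), and return to the original unit. We obtain $\psi_0(\theta)$ within $2^{-B/3}$, and rational prices with

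$$S_0(R_0-\theta)\ge\exp(-2^{-B/3})\,G_0(\theta).$$

*Step 4: the root.* The slopes of $\psi_0$ lie in $[-b^+,-b^-]$, where $b^+$ and $1/b^-$ are at most $2^{O(L)}$. Since $\psi_0(\Pi^*)=\log\Pi^*$, we have $0<\Pi^*\le\max\{1,\psi_0(0)/b^-\}$. This is at most $2^{O(L)}$ by (9) below. The computed sign of $\psi_0(\theta)-\log\theta$ is correct unless $|\theta-\Pi^*|\le2^{-B/4}$. So $O(B)$ bisection steps, followed by a shift upward, give $\theta\in[\Pi^*,\Pi^*+3\cdot2^{-B/4}]$. The prices computed at this $\theta$ satisfy

$$S_0(R_0-\Pi^*)\ge\exp\big(-2^{-B/3}-3b^+2^{-B/4}\big)\,G_0(\Pi^*)\ge(1-\epsilon)\Pi^*.$$

Hence $S_0R_0\ge(1-\epsilon)\Pi^*(1+S_0)$. The total time is $(KB)^{O(1)}=\kappa^{O(1)}L^{O(\log n)}$. □

**Proof of Lemma 2.** Divide the range of each coordinate into $\lceil3M/\eta\rceil$ equal parts, and cut whenever some coordinate enters a new part. By monotonicity this gives $O(NM/\eta)$ runs. For $x\in P_M(\mathcal S')$ and $|\zeta|<1$, the point $a+3\zeta(x-a)/\eta$ lies in $P_2(\mathcal S)$.

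A holomorphic $g$ on the unit disc with $\operatorname{Re}g\ge0$ and $g(0)$ real satisfies Carathéodory's inequality

$$|g(\zeta)-g(0)|\le\frac{2|\zeta|}{1-|\zeta|}\,g(0).$$

Apply it to $g(\zeta)=\partial_if(a+3\zeta(x-a)/\eta)$ at $\zeta=\eta/3$. □

**Proof of Lemma 3.** Apply Lemma 2 with $M=4$ and $\eta=1/(10N)$, and consider one resulting run $\mathcal S'$. Suppose that $x_l=f(x)$ on it. Integrating (6) from the first point to the last gives $\Delta_l\ge(1-\eta)\sum_i\partial_if(a)\Delta_i$. For $x\in P_m(\mathcal S')$ with $m\le4$, integrating (6) again gives

$$|f(x)-a_l|<m\,\frac{1+\eta}{1-\eta}\,\Delta_l.$$

Since $2((1+\eta)/(1-\eta))^N<4$, successive substitution starting in $P_2(\mathcal S')$ stays in $P_4(\mathcal S')$. By the chain rule, each resulting partial derivative is a sum of products of at most $N$ factors. Each nonzero factor has argument at most $\arcsin\eta$ in absolute value, so the sum has nonnegative real part. At real points all terms are nonnegative, which proves the last assertion. □

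**Proof of Lemma 4.** Put $D=T+6$. Apply Lemma 2 with $M=700D^4$ and $\eta=1/100$. It suffices to cut each of the $O(ND^4)$ resulting runs into $O(T^3)$ parts. Let $(y_s,z^s)$, $s=1,\dots,m$, be one such run. Rescale $y$ and $f$ by the same affine map so that $y_1=0$ and $y_m=1$.

Let $d_y$ and $d_k$ be the partial derivatives of $f$ at the first point. Define

$$\ell_s=\sum_kd_k(z_k^s-z_k^1),\qquad\Lambda=\ell_m,\qquad h_s(y)=y-f(y,z^s).$$

By hypothesis, $\ell_{s+1}-\ell_s\ge2^{-T}$. By (6), $d_y+\Lambda\le1/(1-\eta)$, so $|h_s'|\le3$ on $|y|<M$. On the same disc, (6) gives

$$|h_s(y)-h_{s'}(y)-(\ell_{s'}-\ell_s)|\le\eta(\ell_{s'}-\ell_s)\qquad(s<s').\tag{8}$$

Since $h_s(y_s)=0$, we have $h_1(0)=0$ and $h_1(1)\ge0.99\Lambda$.

*Step 1: two circles.* Apply Lemma 6 to $h_1(y)/y$ with $y_0=1$ and $A=20$. We get a circle $\mathcal C_1$ on which $|h_1|\ge6.2\Lambda$ and inside which $h_1$ has at most $D+1$ zeros. By (8) and Rouché's theorem, $|h_s|\ge5\Lambda$ on $\mathcal C_1$, and $h_s$ has at most $D+1$ zeros inside, for every $s$.

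Choose $y_0\in(0,1)$ with $h_1'(y_0)=h_1(1)$, and apply Lemma 6 to $h_1'$ with $A=81D^2$. We get a circle $\mathcal C_2$ enclosing $\mathcal C_1$, on which $|h_1'|\ge0.33\Lambda$ and inside which $h_1'$ has $E\le D$ zeros. By (8) and Cauchy's estimate, $|h_s'-h_1'|\le\eta\Lambda$ on $\mathcal C_2$. So every convex combination of the $h_s$ has exactly $E$ critical points inside $\mathcal C_2$, counted with multiplicity, and none on it.

*Step 2: the critical values move in one direction.* For $\ell\in[0,\Lambda]$, define $\mathcal H_\ell$ by linear interpolation between the functions $\mathcal H_{\ell_s}=h_s$. Its critical points inside $\mathcal C_2$ are the roots of a monic polynomial of degree $E$. The coefficients are continuous in $\ell$ and analytic on each $[\ell_s,\ell_{s+1}]$, since the power sums of the roots are contour integrals. The roots can therefore be labeled as continuous functions $\zeta_i(\ell)$ that are differentiable outside a finite set (Kato 1995, Chapter II).

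Let $\xi_i(\ell)=\mathcal H_\ell(\zeta_i(\ell))$. Because $\zeta_i$ is a critical point, $\xi_i'=(\partial_\ell\mathcal H_\ell)(\zeta_i)$ outside a finite set. By (8), this is within $\eta$ of $-1$. So $\operatorname{Re}\xi_i$ decreases at rate at least $0.99$. If $\ell_i^*$ minimizes $|\operatorname{Re}\xi_i|$ on $[0,\Lambda]$, then

$$|\xi_i(\ell)|\ge0.99\,|\ell-\ell_i^*|.$$

*Step 3: cutting.* Put $\ell_0^*=0$. Divide $[0,\Lambda]$ at the points $\ell_i^*\pm2^{-T-2}(1.001)^v$, for $0\le i\le E$ and $v=0,1,\dots$, and cut the run accordingly. There are $O(T^2)$ cells. A cell within $2^{-T-2}$ of some $\ell_i^*$ contains at most one $\ell_s$. Any other cell is at least $1000$ times its own length away from every $\ell_i^*$.

Let $\mathcal S'$ be a resulting run with at least two points. Let $s$ be its first index and $\Lambda'$ the width of $\ell$ on it. The disc $\mathbb D=\{|\xi|<500\Lambda'\}$ contains no $\xi_i(\ell_s)$, and its radius is at most $\Lambda/2$. So $h_s$, restricted to the preimage of $\mathbb D$ inside $\mathcal C_1$, is an unbranched covering of degree at most $D+1$. It has at most $D+1$ univalent inverse branches on $\mathbb D$, with disjoint images.

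Let $e(y,z)=f(y,z)-f(y,z^s)$. For $|y|<M$ and $z$ in the polydisc $P_2(\mathcal S')$, (6) gives $|e|\le2.02\Lambda'$. The equation $y=f(y,z)$ reads $h_s(y)=e(y,z)$. Each point of $\mathcal S'$ thus has $y=g(\xi)$ for a real $\xi\in\mathbb D$ and one branch $g$. By conjugation, this branch is real on $\mathbb D\cap\mathbb R$. The sets $g(\mathbb D\cap\mathbb R)$ are then disjoint intervals. Since $y$ increases, they cut $\mathcal S'$ into at most $D+1$ runs.

*Step 4: solving on a branch.* Fix such a branch $g$. By Rouché's theorem, the equation $\xi=e(g(\xi),z)$ has exactly one solution $\xi(z)$ in $\mathbb D$. It is holomorphic in $z$, is real for real $z$, and satisfies $|\xi(z)|\le2.02\Lambda'$. The function $Y(z)=g(\xi(z))$ equals $y$ at the points on this branch, and

$$\partial_kY=\frac{g'(\xi)\,\partial_kf}{1-\partial_\xi[e(g(\xi),z)]}.$$

By Cauchy's estimate, the denominator is within $0.005$ of one. For a univalent $g$ on the unit disc, the rotation theorem gives $|\arg(g'(\zeta)/g'(0))|\le2\log\frac{1+|\zeta|}{1-|\zeta|}$ (Duren 1983, Chapter 2). After rescaling $\mathbb D$, this is below $0.02$ at $\xi(z)$. Together with (6), these bounds show that $\partial_kY/g'(0)$ has nonnegative real part.

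If $g'(0)>0$, then $Y$ is regular. If $g'(0)<0$, then $Y$ is nonincreasing in real $z$, so the branch carries at most one point of the run. □

**Proof of Lemma 5.** For a node $i$ at or below $j$, let $\lambda_i$ be the maximum of the lines of the products at or below $i$. We first claim that, on the real line,

$$|\phi_i-\lambda_i/\mu_{\bar i}|\le H.\tag{9}$$

For a product the difference is $|1+\log\beta_i|=O(L)$. At each nest, summation adds at most $\log n$, the shift by $t\le\nu_i$ adds at most $\kappa$, and the remaining terms of (3) add $O(L)$. The total is $O(n(L+\kappa))\le H$.

Within distance $r$ of $\theta^\circ$, each $\lambda_i$ is a single line. We extend this line to $\mathbb C$ and denote its slope by $-b_i$. Let $h$ be the height of $i$, with products at height zero. We prove two statements by induction, on discs centered at $\theta^\circ$.

(i) For $i$ below $k$, $\phi_i$ is holomorphic on the disc of radius $r/H^4-3\mu_{\bar i}$, and $|\phi_i'+b_i/\mu_{\bar i}|\le7Hh/r$ there.

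(ii) For a nest $i$ at or below $k$, $\psi_i$ is holomorphic on the disc of radius $r/H^4-3\mu_i$, and $|\psi_i'+b_i/\mu_i|\le7Hh/r$ there.

Since $7Hn\le H^2/2$ and $\mu_k\le r/H^5$, statement (ii) for $i=k$ proves the lemma. Statement (i) is clear for products.

Assume (i) for the children $l$ of $i$, and put $E=7H(h-1)$. Define

$$g_l=\phi_l-\lambda_i/\mu_i,\qquad d_l=(\lambda_i-\lambda_l)(\theta^\circ)/\mu_i\ge0.$$

The two lines do not cross within distance $r$, so $|b_i-b_l|/\mu_i\le d_l/r$. Hence $|g_l'|\le(E+d_l)/r$. Let $\omega_l$ be weights proportional to $e^{g_l(\theta^\circ)}$ and summing to one. By (9), $\omega_l\le e^{2H-d_l}$. Up to a constant, $\psi_i-\lambda_i/\mu_i$ equals $\log Z$, where

$$Z=\sum_l\omega_l\,e^{g_l-g_l(\theta^\circ)}.$$

If $d_l\le6H$, the exponent has modulus at most $H^{-2}$ on the disc. If $d_l>6H$, the whole term has modulus at most $e^{-d_l/2}$. Therefore $Z=1+O(H^{-2})$ and $|Z'/Z|\le(E+6H+O(1))/r$. This gives (ii).

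Now assume (ii) for a nest $i$ below $k$. Then $|\mu_i\psi_i'|\ge1/2$. For $u$ in the disc of (i), Rouché's theorem shows that

$$\theta-u=-\frac{\nu_i}{\mu_i\psi_i'(\theta)}$$

has exactly one solution $\theta(u)$ in $|\theta-u|<3\nu_i$, and it is holomorphic in $u$. For real $u$, this equation is the first order condition of (3), so $\theta(u)=u+t_i(u)$. By Lemma 1(c), $\phi_i'(u)=\gamma_i\psi_i'(\theta(u))$. Integrating this formula extends $\phi_i$ and gives (i). □

**Proof of Proposition 1.** *Step 1: cutting.* For each nest $i$, divide the range of $\theta_i$ at the points $x\pm\mu_i((1+H^{-9})^v-1)$, for $x\in X$ and $v=0,1,\dots$. On that range $r(\theta_i)\le3$, so only points within distance $4$ of $x$ are needed. Cut the markup run accordingly. This gives $O(n^3H^9L)\le H^{11}$ runs. On each of them, for every $i$,

$$\text{width of }\theta_i\le H^{-9}\big(\mu_i+r(\theta_i^\circ)\big),\tag{10}$$

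where $^\circ$ denotes values at the first point.

Fix one run. Call nest $i$ *near* if $r(\theta_i^\circ)<H^5\mu_i$, and *far* otherwise. Let $A$ consist of $j$ and the nests below $j$ whose proper ancestors, up to and including $j$, are all near. The *terminals* are the far nests in $A$ and the products whose parent is a near nest in $A$. Put $s_k=\theta_k$ for a terminal nest and $s_k=\theta_{\bar k}$ for a terminal product.

We have $\theta_i=x_i+\mu_iu/2$, and both summands increase along the run. So on $P_2$, each $\theta_i$ moves by less than twice its width. Put $\rho=4H^{-4}$. By (10) and $0\le\theta_k-\theta_{\bar k}\le\mu_{\bar k}$, every terminal $k\ne j$ satisfies $|s_k-s_k^\circ|\le\rho\mu_{\bar k}$ on $P_2$. For every terminal nest, $s_k$ also stays within half the radius of the disc in Lemma 5.

*Step 2: terminals.* Let $U_l=\mu_{\bar l}\log V_l$ for every node $l$. For a terminal product, $R_k=s_k+1/\beta_k$ and $U_k'=-b_k$. We put $\tilde b_k=b_k$.

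For a terminal nest, the prices along the run attain $G_k(\theta_k)$. The line $\theta\mapsto S_k(R_k-\theta)$ thus supports the differentiable function $G_k$ at $\theta_k$. With $\tilde b_k=-\mu_k\psi_k'(s_k)$, this gives

$$R_k=s_k+\mu_k/\tilde b_k,\qquad U_k=\mu_k\big(\psi_k(s_k)+\log(\tilde b_k/\mu_k)\big).$$

These formulas extend holomorphically by Lemma 5. In both cases, that lemma and Cauchy's estimate yield

$$U_k'=-\tilde b_kR_k',\qquad R_k'=1+O(H^{-4}),\qquad\tilde b_k=\tilde b_k^\circ+O(H^{-3}).$$

*Step 3: near nests.* For a near nest $i\in A$, equation (1) reads

$$U_i=\mu_i\log\sum_{l\in C(i)}e^{U_l/\mu_i},\qquad q_{l|i}=e^{(U_l-U_i)/\mu_i},\qquad R_i=\sum_{l\in C(i)}q_{l|i}R_l.$$

Regard these as functions of the $s_k$. Suppose that every child has $|U_l-U_l^\circ|\le v\mu_i$ for a small $v$. Then $U_i$ is holomorphic, and

$$|U_i-U_i^\circ|\le-\mu_i\log(2-e^v)\le\mu_i(v+2v^2).$$

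At the terminals we may take $v=2\kappa\rho$. Since $n\kappa\rho$ is small, $v\le4\kappa\rho$ at all levels. Hence $q_{k|i}=q_{k|i}^\circ(1+O(n\kappa\rho))$ for every terminal $k$ below $i$. Moreover $R_i=\sum_kq_{k|i}R_k$, summed over these terminals, and $0\le R_k^\circ-\theta_i^\circ\le\mu_i$. It follows that $|R_i-R_i^\circ|=O(n\kappa\rho\mu_i)$.

Let $i=i_0,i_1,\dots,i_e=k$ be the path to a terminal $k$. For a derivative in $s_k$ and the child $l=i_1$,

$$\partial U_i=q_{l|i}\,\partial U_l,\qquad\partial R_i=q_{l|i}\big(\partial R_l+(R_l-R_i)\,\partial U_l/\mu_i\big).$$

Iterating these identities gives

$$\frac{\partial R_i}{\partial s_k}=R_k'\,q_{k|i}\Big[1-\tilde b_k\sum_{v=0}^{e-1}\frac{R_{i_{v+1}}-R_{i_v}}{\mu_{i_v}}\Big].\tag{11}$$

At the first point, put $m_l=(R_l-\theta_{\bar l})/\mu_{\bar l}$. For a nest, (5) and Lemma 1 give $m_l=(R_l-\theta_l)/\mu_l$ and $m_l\in[1/\kappa,1]$. For a terminal, $m_k=1/\tilde b_k^\circ\le1$. The sum in (11) therefore telescopes to $m_k-m_i$, and the bracket equals $\tilde b_k^\circ m_i\ge1/\kappa$.

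On $P_2$, the bracket changes by $O(n^2\kappa^2\rho+H^{-3})$, which is less than $1/(10\kappa)$. So every derivative (11) has positive real part. At real points their sum over $k$ is at least $1/(2\kappa)$. For a far nest $i\in A$, the same two statements hold for $R_i'$.

*Step 4: the equations.* Since $\mu_i=\gamma_i\mu_{\bar i}$, equation (5) becomes

$$x_i=f_i:=\gamma_ix_{\bar i}+(1-\gamma_i)R_i,$$

where $x_{\bar j}$ stands for $(1-\mu_{\bar j}/2)u$. Each argument $s_k$ of $R_i$ has the form $x_l+\mu_lu/2$, with $l\in A$ at or below $i$. Step 3 gives (a) and (b). It also gives $\partial_uf_i\ge(1-\gamma_i)\min_l\mu_l/(4\kappa)\ge2^{-B}$, which is (c). □

**Proof of Proposition 2.** Let $\mathcal U\subseteq A$ be connected, with top nest $i$. Its *inputs* are $u$, the variable $x_{\bar i}$ if $i\ne j$, and the $x_l$ with $l\in A\setminus\mathcal U$ below $i$. We claim that, for some $Q=B^{O(1)}$, the run can be cut into at most $|\mathcal U|\,Q^{1+\log_2|\mathcal U|}$ runs on each of which every $x_l$, $l\in\mathcal U$, is a regular function of the inputs. The case $\mathcal U=A$ proves the proposition.

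Choose a centroid $c$ of $\mathcal U$, so that every component of $\mathcal U\setminus\{c\}$ has at most $|\mathcal U|/2$ nests. Apply the claim inductively to each component and take the common refinement. Runs are blocks of consecutive points, so their numbers *add*. We obtain at most $|\mathcal U|\,Q^{\log_2|\mathcal U|}$ runs. This also holds when $\mathcal U=\{c\}$.

A component below $c$ has as inputs only $x_c$ and inputs of $\mathcal U$. At most one component lies above $c$. Its inputs are among those variables and the variables of the components below $c$. So Lemma 3 applies, with the lower components listed first. It expresses all $x_l$, $l\in\mathcal U\setminus\{c\}$, as regular functions of $x_c$ and the inputs $z$ of $\mathcal U$. It also turns $x_c=f_c$ into an equation $x_c=f(x_c,z)$, with $f$ regular and $\partial_uf\ge2^{-B}$ at the points of the run.

Apply Lemma 4 with $\sigma=2^{-B}$, $\delta=2^{-2B}$ and $T=3B+2$. This makes $x_c$ a regular function of $z$. A second use of Lemma 3 substitutes it into the other variables. These three operations multiply the number of runs by at most $Q=O(n^5B^7)$, which proves the claim. □

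**Proof of Theorem 3.** Cut the markup run by Propositions 1 and 2. Since $t_j$ is monotone, $O(L)$ further cuts ensure that on each run $t_j\in[\tau,2\tau]$ for some $\tau\ge\nu_j/\kappa$. There are now $\kappa^{11}B^{O(\log n)}$ runs. On the gaps between runs and at the ends of $I$, which have length at most $\delta$, approximate $\phi_j$ by constants.

Let a run span $u\in[a,a+\Delta]$ with $\Delta>0$, and let $x_j=g(u)$ on it, with $g$ regular. Put $\tilde t(u)=g(u)-(1-\mu_j/2)u$, which equals $t_j(u)$ at the grid points. Both $g$ and $t_j$ are nondecreasing. Between consecutive grid points $u'<u''$, both $t_j$ and $\tilde t$ thus lie in $[t_j(u')-\delta,\,t_j(u'')+\delta]$. Hence $\int_a^{a+\Delta}|t_j-\tilde t|\,du\le5\delta$. By Lemma 1(c), for $u\in[a,a+\Delta]$,

$$\phi_j(u)=\phi_j(a)-(1-\gamma_j)\int_a^u\frac{dv}{\tilde t(v)}+O(\delta/\tau^2).$$

The error is $2^{-2B+O(L)}$.

The derivative $g'$ has nonnegative real part on $|u-a|<2\Delta$. Harnack's inequality gives $g'\ge g'(a)/3$ on $[a,a+\Delta]$, so $g'(a)\Delta\le9$. By Carathéodory's coefficient bound, the $i$th Taylor coefficient of $g'$ at $a$ has modulus at most $2g'(a)(2\Delta)^{-i}$. So a Taylor polynomial of degree $O(B)$ approximates $\tilde t$ within $\delta$ on $[a,a+\Delta]$, and its values there lie in $[\tau/2,3\tau]$.

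On $[\tau/2,3\tau]$, the Taylor polynomial of $1/t$ at $2\tau$ of degree $O(B)$ has error at most $\delta$. Composing the two polynomials and integrating gives a polynomial of degree $O(B^2)\le B^3$. It is within $2^{-2B+O(L)}\le2^{-B}$ of $\phi_j$ on $[a,a+\Delta]$. □
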